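\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{consequence}[theorem]{Consequence}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}

\title{Identifiability of Causal Graphs under Conditionally Parametric Causal Models with Unknown Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a conditionally parametric causal model (CPCM), each variable given its causes follows an exponential family. Existing identifiability results require the families to be named in advance. This has appeared unavoidable, because every bivariate CPCM can be reversed by changing the family. We determine what can be identified when the sufficient statistics, the base measures and even the numbers of parameters are unknown. The answer is the skeleton and \emph{all} colliders, shielded or not. For a complete graph on $d$ nodes, two of the $d!$ Markov equivalent orientations remain. For every choice of families with infinitely-valued statistics, this holds for generic mechanisms. For almost every base measure, under faithfulness and mild non-degeneracy conditions, it holds for all mechanisms. For one-parameter families we find the obstruction explicitly: the graph of the cumulant function must be parametrized by exponential polynomials. This never happens when the sufficient statistic is bounded. Finally, we give a consistent spectral estimator of the identifiable part of the graph and of the families.
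\end{abstract}

\section{Introduction}

Conditional independences determine a causal graph only up to Markov equivalence, that is, up to its skeleton and its unshielded colliders (Verma and Pearl, 1990). Orienting further edges requires an assumption on the mechanisms. Bodik and Chavez-Demoulin (2025) proposed to assume that
\[
X_j\mid \mathbf X_{pa_j}\sim F_j\big(\theta_j(\mathbf X_{pa_j})\big),
\]
where $\theta_j$ is an arbitrary function and $F_j$ comes from a known finite list of families. For exponential families, they showed that the causal direction is identifiable outside a finite-dimensional set of distributions.

The weak point of this approach is the list. In their simulations, a wrong family can reduce the accuracy from nearly one to nearly zero. They also prove that every bivariate model has a backward representation in some other exponential family, and conclude that the list cannot be chosen from the data (their Section 5.3.1). Yet the family is unknown in several common models.

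\begin{example}
In a proportional hazards model, $X_j$ has conditional density $\lambda\,\Lambda'(y)e^{-\lambda\Lambda(y)}$, where $\lambda=\lambda(\mathbf X_{pa_j})$. The sufficient statistic is the unknown cumulative baseline hazard $\Lambda$. Similarly, a Gaussian or Gamma variable has unknown sufficient statistics once it is recorded on an unknown scale.
\end{example}

\begin{example}\label{ex:bounded}
For a proportion $X_j\in[0,1]$, one may assume a conditional density proportional to $h_j(y)\exp\{\theta_j(\mathbf X_{pa_j})T_j(y)\}$, where $h_j$, $T_j$ and $\theta_j$ are all unknown continuous functions.
\end{example}

In this paper, we remove the list and assume only that each mechanism has \emph{some} finite-dimensional sufficient statistic. The bivariate construction then reverses an edge from a source to a node with no other parent. We show that, apart from special models, repeating this move is the only ambiguity. Every node with at least two parents has an identifiable parent set and an identifiable family.

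We prove this in three forms. In each of them, the competing model may use arbitrary exponential families of any finite dimension.
\begin{itemize}
\item For one-parameter families outside an explicit exceptional class, it holds for \emph{every} faithful non-degenerate model (Theorems~\ref{thm:one} and~\ref{thm:graph}). This covers Example~\ref{ex:bounded}.
\item With any number of parameters, the same is true for almost every base measure (Theorems~\ref{thm:many} and~\ref{thm:graph}).
\item For all families with infinitely-valued statistics, including the exceptional ones, it holds for generic parameter functions, also among additive ones (Theorem~\ref{thm:generic}).
\end{itemize}

\subsection{Setup and notation}

Let $\G$ be a directed acyclic graph (DAG) on $\{1,\dots,d\}$, with parent sets $pa_j=pa_j(\G)$. A \emph{source} is a node without parents. A \emph{collider} is a pair of edges $k\to j\leftarrow m$, and it is \emph{shielded} if $k$ and $m$ are adjacent. Each $X_j$ takes values in a set $\mathcal X_j$, which is an interval with Lebesgue measure or a set of integers with counting measure. The law of $\mathbf X$ is denoted by $\PP$.

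An exponential family $F$ with $q$ parameters consists of the densities
\begin{equation}\label{eq:ef}
f(y;\theta)=h(y)\exp\{\theta^\top T(y)-A(\theta)\},\qquad \theta\in\Theta=\{\theta\in\R^q: A(\theta)<\infty\},
\end{equation}
where $h>0$ and $A(\theta)=\log\int he^{\theta^\top T}$ is the \emph{cumulant function}. We take $q$ minimal, so $T$ does not lie almost everywhere in an affine hyperplane. The interior of $\Theta$ is denoted by $\Theta^\circ$.

A function $g(x,z)$ has \emph{rank} at most $r$ if $g(x,z)=\sum_{l=1}^r a_l(x)c_l(z)$. Equivalently, all determinants $\det[g(x_a,z_b)]$ of order $r+1$ vanish. In a shortest representation, the factors are linear combinations of sections of $g$, so they inherit its continuity or analyticity. A vector-valued function has rank at most $r$ if each coordinate does.

\subsection{Related work}

Additive, post-nonlinear and location-scale noise models leave the noise law unknown, but prescribe how the causes act on it (Peters et al., 2014; Zhang and Hyv\"arinen, 2009; Immer et al., 2023). The same is true of the thinning models of Gao et al.\ (2026). Results for exponential families prescribe the sufficient statistic or the variance function (Park and Raskutti, 2018; Bodik and Chavez-Demoulin, 2025; Mishra and Mitra, 2026; Deng et al., 2026). See Ni (2026) for a recent survey. The bivariate theory goes back to Arnold and Strauss (1991). We know of no earlier identifiability result in which the competing model ranges over all exponential families.

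The observation that a fixed class of conditionals need not be closed under edge reversal appears in Heckerman (1998), and Janzing et al.\ (2009) use it to infer causal direction. The rank of a log-density is the basis of the association models of Goodman (1985). The recovery of unknown sufficient statistics up to an affine map is familiar from nonlinear independent component analysis (Khemakhem et al., 2020).

Three proof ideas are borrowed. Theorem~\ref{thm:one} uses the method of derivations and differential forms of Ax (1971), and its conclusion resembles the theorem of Elekes and R\'onyai (2000). The dimension count in Theorem~\ref{thm:many} is in the spirit of the generic functions of Zilber (2002). The reduction to a single example in Theorem~\ref{thm:generic} follows the argument of Meek (1995) for faithfulness.

\textbf{Outline.} Section~\ref{sec:model} defines the model and its equivalence classes. Section~\ref{sec:local} studies a single mechanism, and Section~\ref{sec:multi} treats whole graphs. Section~\ref{sec:inf} discusses estimation. All proofs are in Appendix~\ref{app}.

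\section{Conditionally Parametric Causal Models with Unknown Families}\label{sec:model}

\subsection{Motivation}

By \eqref{eq:ef}, a positive conditional density $p(y\mid x)$ lies in some exponential family exactly when $\log p(x,y)$ has finite rank. This condition is symmetric in $x$ and $y$, which explains the negative result for two variables.

The symmetry disappears when there are two causes. Consider the triangle $Z\to X\to Y$, $Z\to Y$, with
\[
\log p(x,y,z)=\log p(x,z)+\log h(y)+\theta(x,z)^\top T(y)-A\big(\theta(x,z)\big).
\]
Here $\log p(x,z)$ has finite rank. If $X$ could also be the last variable, the whole expression would have finite rank as a function of $x$ and $(y,z)$. Then $\theta(x,z)$ and $A(\theta(x,z))$ would \emph{both} have finite rank. The first requirement is met by any additive predictor. The second is much harder to meet at the same time, because $A$ is nonlinear.

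\subsection{Definition}

\begin{definition}
A distribution $\PP$ is \textbf{compatible} with a DAG $\HH$ if it has a positive density
\[
p(\mathbf x)=\prod_{j\text{ source}}p_j(x_j)\prod_{j\text{ not a source}}f_j\big(x_j;\theta_j(\mathbf x_{pa_j(\HH)})\big)
\]
for some densities $p_j$, some exponential families $F_j$ with densities $f_j$, and some measurable functions $\theta_j$. We call such a representation a CPCM with graph $\HH$.
\end{definition}

For the model that generates the data, we assume throughout that each $\theta_j$ is continuous with values in $\Theta_j^\circ$. No regularity is required of a competing model.

\begin{definition}
Two DAGs are \textbf{collider equivalent} if they have the same skeleton and the same colliders.
\end{definition}

The equivalence classes are easy to describe. The \emph{tree} of a source consists of the source and all nodes reached from it by a directed path whose later nodes each have one parent. The class of $\G$ is obtained by choosing a new root in each of these trees. Thus a DAG with a single source has at most $d$ members in its class, and a complete DAG has two.

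\begin{lemma}\label{lem:equiv}
Collider equivalent DAGs are compatible with the same distributions.
\end{lemma}

Adding edges also preserves compatibility. The following is therefore the most one can ask for.

\begin{definition}[Identifiability]
Let $\PP$ be generated by a CPCM with graph $\G$. The graph is \textbf{identifiable up to collider equivalence} if every DAG that is compatible with $\PP$ and has no more edges than $\G$ is collider equivalent to $\G$.
\end{definition}

\section{Identifiability results for a single mechanism}\label{sec:local}

Fix a node with family $F$ and parameter function $\theta$, and two of its parents $k,m$. A \emph{slice} is the function of $(x_k,x_m)$ obtained by fixing the other parents.

\begin{definition}
The pair $k,m$ is \textbf{soft} if the slices of $(\theta,A\circ\theta)$ have bounded rank, and \textbf{rigid} otherwise. It is \textbf{jointly active} if there is a point at which $\theta$ is locally constant neither in $x_k$ nor in $x_m$.
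\end{definition}

Section~\ref{sec:multi} shows that rigidity identifies shielded colliders. Joint activity is a non-degeneracy condition for continuous parents. If $\theta$ is analytic or additive on a product of intervals, it says only that $\theta$ depends on both arguments.

\subsection{Families with one parameter}

An \emph{exponential polynomial} is a real linear combination of functions $w^ne^{aw}\cos(bw+c)$. Equivalently, it is a solution of a homogeneous linear differential equation with constant coefficients. We call a one-parameter family \textbf{exceptional} if
\begin{equation}\label{eq:exc}
A\big(P(w)\big)=Q(w)\qquad\text{for all $w$ in an open interval,}
\end{equation}
for some exponential polynomials $P,Q$ with $P$ non-constant.

\begin{theorem}[One parameter]\label{thm:one}
A one-parameter exponential family admits a parameter function with a jointly active soft pair if and only if it is exceptional.
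\end{theorem}

\noindent\textbf{Idea of the proof.} We first reduce to an analytic $\theta(x,z)$. If $A$ is algebraic, its graph receives infinitely many maps from one algebraic curve. This forces a parametrization by polynomials or Laurent polynomials. If $A$ is not algebraic, we construct a closed differential form that is the sum of a form in $x$ and a form in $z$. This form comes from a commutative algebraic group, whose group law gives $\theta=P(u(x)+v(z))$. Finite rank then makes $P$ and $A\circ P$ exponential polynomials. The details are in Appendix~\ref{app:one}.

\medskip
Condition \eqref{eq:exc} can often be excluded by looking at the mean function $A'$ in the complex plane.

\begin{consequence}\label{con:examples}
Let $q=1$.
\begin{enumerate}
\item If $A'$ extends to a meromorphic function on $\C$ with at least two poles, the family is not exceptional. This covers the negative binomial family with fixed size and the Gamma family with fixed scale.
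\item No family with a bounded sufficient statistic is exceptional.
\item The Poisson, exponential, Pareto and proportional hazards families are exceptional. If their rate $\lambda$ is analytic on a product of intervals, the pair $k,m$ is rigid if and only if $\partial_k\partial_m\log\lambda\not\equiv0$.
\item The Gaussian family with fixed variance is exceptional. A pair is rigid if and only if the slices of the mean have unbounded rank.
\end{enumerate}
\end{consequence}

Exceptional families do produce unidentifiable colliders. Linear Gaussian models are one instance, and here is another.

\begin{example}\label{ex:xyz}
Let $p(x,y,z)\propto e^{-xyz}$ on $[1,\infty)^3$. Given the other two, each variable is a shifted exponential. Each bivariate marginal has the form $e^{-xz}/(xz)$, up to a constant. Hence all six complete DAGs are compatible with $p$, using one-parameter families.
\end{example}

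\subsection{Families with several parameters}

For $q\ge2$, boundedness is not enough for rigidity. In the von Mises family, $\theta=(\cos(x+z),\sin(x+z))$ has finite rank and $A\circ\theta$ is constant. However, such coincidences need a special base measure.

Suppose that distinct members of $F$ are linearly independent. This is equivalent to identifiability of finite mixtures, and it holds for the Gaussian, Gamma and Poisson families (Teicher, 1963; Yakowitz and Spragins, 1968). Take measurable functions $g_1,g_2,\dots$ with $\sum_i\|g_i\|_\infty<1$, such that no nonzero integrable function is orthogonal to all of them. Let $F_\xi$ be the family with the same statistic $T$ and with base density
\[
h_\xi=h\Big(1+\sum_{i\ge1}\xi_ig_i\Big),\qquad \xi_i\text{ independent and uniform on }[-1,1].
\]
The perturbation can be made arbitrarily small.

\begin{theorem}[General case]\label{thm:many}
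For almost every $\xi$, the following holds simultaneously for all parameter functions $\theta$ of $F_\xi$. Every jointly active pair is rigid. So is every pair such that, for each $n$, some slice of $\theta$ is injective on an $n\times n$ grid.
\end{theorem}

The null set does not depend on $\theta$, so no tuning of the mechanism to the family can destroy rigidity. The last assertion allows discrete parents. For instance, it applies to a linear predictor in two unbounded counts with nonzero coefficients.

\section{Multivariate case}\label{sec:multi}

The usual extension to $d$ variables conditions on all but two of them (Peters et al., 2014). That argument is unavailable here, since the resulting bivariate model is reversible. We work with triangles instead.

\begin{theorem}\label{thm:graph}
Let $\PP$ be generated by a CPCM with graph $\G$, in which every pair of adjacent parents of every node is rigid. A DAG that is Markov equivalent to $\G$ is compatible with $\PP$ if and only if it is collider equivalent to $\G$. In particular, if $\PP$ is faithful to $\G$, then $\G$ is identifiable up to collider equivalence.
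\end{theorem}

Combining this with Section~\ref{sec:local} gives identifiability with no exceptional set of mechanisms.

\begin{consequence}\label{con:main}
Let $\PP$ be generated by a CPCM and be faithful to its graph $\G$. Suppose that at every shielded collider $k\to j\leftarrow m$ the pair $k,m$ is jointly active, and $F_j$ is either a non-exceptional one-parameter family or a family satisfying the conclusion of Theorem~\ref{thm:many}. Then $\G$ is identifiable up to collider equivalence. This holds, in particular, whenever these $F_j$ have bounded scalar sufficient statistics.
\end{consequence}

Rigidity is sufficient but not necessary. For example, Gaussian and Poisson nodes with additive predictors are soft. The next result covers them, and it does not assume faithfulness.

Fix $\G$, continuous positive source densities, and families with continuous $h_j,T_j$ and $\Theta_j^\circ\neq\emptyset$. Let $\mathcal A$ be the set of tuples of bounded continuous functions $\theta_j$ whose ranges have closure in $\Theta_j^\circ$. Alternatively, let $\mathcal A$ consist of such tuples in additive form, $\theta_j=\sum_{i\in pa_j}\theta_{ji}(x_i)$, parametrized by the $\theta_{ji}$. In both cases, $\mathcal A$ is an open convex subset of a Banach space with the supremum norm.

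\begin{theorem}\label{thm:generic}
Suppose that every $\mathcal X_j$ is infinite and every $T_j$ takes infinitely many values. For all parameter functions outside a meagre subset of $\mathcal A$, the graph $\G$ is identifiable up to collider equivalence.
\end{theorem}

Together with Lemma~\ref{lem:equiv}, this shows that on infinite sample spaces \emph{two DAGs are compatible with the same distributions if and only if they are collider equivalent}. On finite sample spaces every function has finite rank, and only Markov equivalence remains.

The remaining ambiguity disappears when the nodes share one unknown family. The family is learned at a collider and can then be used to locate the roots.

\begin{consequence}[A common unknown family]\label{con:common}
Let $\G$ be identifiable up to collider equivalence. Suppose that all variables have the same sample space and all non-source nodes use the same $q$-parameter family $F$. Assume that
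\begin{itemize}
\item some node $c$ has at least two parents, and the range of $\theta_c$ affinely spans $\R^q$;
\item whenever $pa_j=\{i\}$ for a source $i$, the function $\theta_j$ is not almost everywhere an affine function of $T$.
\end{itemize}
Then every CPCM for $\PP$ with no more edges than $\G$, and with a common family of at most $q$ parameters, has graph $\G$ and family $F$.
\end{consequence}

The second assumption is the sufficient condition that Bodik and Chavez-Demoulin (2025, Section 3.2) obtain when $F$ is known.

\section{Inference}\label{sec:inf}

Let $\mathbf X\in[0,1]^d$. For $j\notin S$, let $K_{j,S}(x_j,\mathbf x_S)$ be the function $\log p(x_j,\mathbf x_S)$, centred in each of its two arguments with respect to Lebesgue measure. We view it as an integral operator into $L^2(\mathcal X_j)$. Its rank is the smallest dimension of an exponential family containing the laws of $X_j$ given $\mathbf X_S$. When this rank is finite, its range is spanned by the centred sufficient statistics.

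\medskip
\noindent\textbf{Algorithm 1.} Given $n$ independent observations, set $\epsilon_n=1/\log n$.
\begin{enumerate}
\item Compute the histogram $\hat p$ with $\lceil n^{1/(2d)}\rceil$ equal bins per axis. If a cell is empty, return the empty graph.
\item Among the DAGs $\HH$ with $\|\log\hat p-\sum_j\log\hat p(x_j\mid\mathbf x_{pa_j(\HH)})\|_\infty\le\epsilon_n$, keep those with the fewest edges.
\item Let $\hat q_j(\HH)$ be the number of singular values of $\hat K_{j,pa_j(\HH)}$ above $\epsilon_n$. Return a remaining DAG $\hat\G$ that minimizes $\sum_j\hat q_j(\HH)$.
\item Estimate $T_j$ by the $\hat q_j(\hat\G)$ leading singular functions in $x_j$. Estimate $\log h_j$ by the average of $\log\hat p(x_j,\mathbf x_{pa_j(\hat\G)})$ over the parents.
\end{enumerate}

\begin{proposition}[Consistency]\label{prop:cons}
Let $\PP$ have a positive H\"older continuous density on $[0,1]^d$ and be faithful to $\G$. Suppose that $\G$ is identifiable up to collider equivalence. Almost surely, for all large $n$, the estimate $\hat\G$ is collider equivalent to $\G$, and $\hat q_j(\hat\G)$ is the smallest dimension of a family for node $j$ in $\hat\G$. The estimated span of its sufficient statistics and its estimated base density are also consistent.
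\end{proposition}

Here the base density is understood up to scaling and exponential tilting, which do not change the family. The algorithm needs no list of families and no bound on their dimension.

\section{Conclusion and future research}

Most of the causal information in a CPCM does not depend on knowing its families. The existence of finite-dimensional sufficient statistics typically determines every collider. Knowledge of the families is then needed only to choose the root in the tree of each source.

Some questions remain open. We have characterized the one-parameter families that admit soft mechanisms, but not the exact set of unidentifiable models within those families. For $q\ge2$, we have an almost-everywhere result rather than an explicit criterion. Algorithm~1 establishes consistency only: it uses an exhaustive search, and we have not studied its finite-sample behaviour.

\appendix
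\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:equiv}}

The two DAGs have the same nodes with several parents, and these nodes have the same parent sets. Delete the edges into these nodes. Every node now has at most one parent, so each connected component is a tree directed away from its unique parentless node. A component containing a node that had several parents is rooted at that node in both DAGs. Every other component is rooted at a source.

It therefore suffices to move a source along one edge $i\to j$ with $pa_j=\{i\}$. This is the bivariate construction of Bodik and Chavez-Demoulin (2025). We have
\[
p(x_i\mid x_j)\propto p_i(x_i)\,e^{-A_j(\theta_j(x_i))}\exp\{T_j(x_j)^\top\theta_j(x_i)\},
\]
which is an exponential family with statistic $\theta_j$ and parameter $T_j(x_j)$. All other factors are unchanged. \qed

\subsection{Reduction to analytic parameter functions}

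We use the curve selection lemma (\L ojasiewicz, 1965): a point in the closure of a semianalytic set is the starting point of a real-analytic arc that lies in the set at all small positive times.

\begin{lemma}\label{lem:analytic}
Suppose that a family with any number of parameters admits a jointly active soft pair. Then there is a real-analytic function $\tilde\theta(x,z)$ on a rectangle, with values in $\Theta^\circ$ and depending on both variables, such that $(\tilde\theta,A\circ\tilde\theta)$ has finite rank.
\end{lemma}

\begin{proof}
Take the slice through a point $(x_0,z_0)$ of joint activity. Write $(\theta,A\circ\theta)=B(a(x),c(z))$, where $B=(B_1,B_2)$ is bilinear and $a,c$ are continuous vector-valued functions. Put $a_0=a(x_0)$ and $c_0=c(z_0)$. The function $g=B_2-A\circ B_1$ is holomorphic on a product $U\times V$ of complex neighbourhoods of $a_0$ and $c_0$.

The common zero set of the functions $g(\cdot,c(z))$, over all $z$ with $c(z)\in V$, is an analytic subset of $U$. It contains $a(x)$ for $x$ near $x_0$. By joint activity, its real points with $B_1(\cdot,c_0)\ne B_1(a_0,c_0)$ accumulate at $a_0$. Curve selection gives a real-analytic arc $\tilde a(s)$ in this zero set, with $\tilde a(0)=a_0$, along which $B_1(\cdot,c_0)$ is non-constant.

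The common zero set of the functions $g(\tilde a(s),\cdot)$ contains $c(z)$ for $z$ near $z_0$. The same argument gives an arc $\tilde c(t)$ in it, with $\tilde c(0)=c_0$, along which $B_1(a_0,\cdot)$ is non-constant. Set $\tilde\theta(s,t)=B_1(\tilde a(s),\tilde c(t))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

We use two classical results.
\begin{itemize}
\item \emph{De Franchis' theorem for affine curves} (see Imayoshi, 1983). There are only finitely many non-constant morphisms from a given smooth complex algebraic curve to a given smooth affine curve that is not isomorphic to $\C$ or $\C\setminus\{0\}$.
\item \emph{The generalized Albanese map} (Faltings and W\"ustholz, 1984). Let $\varpi$ be a closed regular $1$-form on a smooth quasi-projective complex variety. Then $\varpi=\gamma^*\eta$ for a morphism $\gamma$ to a connected commutative algebraic group $J$ and a translation-invariant $1$-form $\eta$ on $J$.
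\end{itemize}

Suppose that \eqref{eq:exc} holds. Then $\theta(x,z)=P(x+z)$ on a small rectangle is jointly active. It is soft because the translates of an exponential polynomial span a finite-dimensional space.

Conversely, by Lemma~\ref{lem:analytic}, we may assume that $\theta$ is analytic near $(0,0)$, that $\theta$ and $A\circ\theta$ have finite rank, and that the partial derivatives $\theta_x,\theta_z$ do not vanish. Write $(\theta,A\circ\theta)=B(a(x),c(z))$ with $B$ bilinear and $a,c$ analytic.

\subsubsection*{Case 1: $A$ is algebraic}

Let $\Gamma\subset\C^2$ be the irreducible algebraic curve containing the graph of $A$. For each $z$, the linear map $B(\cdot,c(z))$ sends the Zariski closure of the arc $a$ into $\Gamma$. This closure is irreducible. Hence it contains an irreducible curve $W$ through $a(0)$ and $a(x_1)$, where $x_1\neq0$ is small.

For small $z$, the maps $B(\cdot,c(z)):W\to\Gamma$ are non-constant because $\theta_x\ne0$. They are pairwise distinct because $\theta_z\neq0$. They lift to the normalizations, so de Franchis' theorem shows that the normalization of $\Gamma$ is $\C$ or $\C\setminus\{0\}$.

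This normalization is defined over $\R$ and has real points. It is therefore the projective line over $\R$ with one real point, two real points or two conjugate points removed. Its real points are parametrized by $w$, by $\pm e^w$, or by $(\cos w,\sin w)$, respectively. In each case the two coordinates of $\Gamma$ are exponential polynomials in $w$. Near a smooth point of $\Gamma$ on the graph of $A$, this gives \eqref{eq:exc}.

\subsubsection*{Case 2: $A$ is not algebraic}

We show that, on some rectangle,
\begin{equation}\label{eq:group}
\theta(x,z)=P\big(u(x)+v(z)\big),\qquad A\circ P=Q,
\end{equation}
with exponential polynomials $P$ and $Q$.

\medskip\noindent\textbf{Step 1: three fields.} Let $\mathcal M$ be the field of meromorphic germs at $0\in\C^2$. Let $M_1,M_2,M_3$ be its subfields of functions of $x$, of $z$ and of $\theta$ alone. Any two of $x,z,\theta$ are local coordinates, so any two of these fields are linearly disjoint over $\C$.

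The compositum $K=M_1M_2$ is thus the fraction field of $M_1\otimes_\C M_2$. Every $\C$-derivation of the abstract field $M_1$ extends uniquely to a derivation of $K$ that vanishes on $M_2$. Let $D_1$ be the set of these extensions, and define $D_2$ symmetrically. Every element of $D_1$ commutes with every element of $D_2$. Moreover, $\partial_x\in D_1$ and $\partial_z\in D_2$.

Let $K_1\subset K$ be generated over $M_1$ by the coordinates of $c(z)$. It is stable under $D_1$. Define
\[
E=K_1\cap M_3.
\]
This field contains $\theta$ and $A\circ\theta$. It is stable under $\partial=d/d\theta$, which acts on it as $\theta_x^{-1}\partial_x$.

The field $E$ is finitely generated over $\C$. Indeed, $M_1E$ lies in the finitely generated extension $K_1/M_1$, so $M_1E=M_1E_0$ for a finitely generated field $E_0\subset E$. Linear disjointness of $M_1$ and $E$ gives $E=E_0$. Since $A$ is not algebraic, $E$ has transcendence degree $n+1$ with $n\ge1$.

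We also need the following fact:
\begin{equation}\label{eq:span}
\text{for $i=1,2$, the restrictions of $D_i$ to $E$ span $\mathrm{Der}_\C(E,K)$ over $K$.}
\end{equation}
To see this, note that a transcendence basis of $E$ is algebraically independent over $M_2$. Its differentials are therefore linearly independent in the module of K\"ahler differentials $\Omega_{K/M_2}=K\otimes_{M_1}\Omega_{M_1/\C}$. The elements of $D_1$ separate the points of this module. This proves \eqref{eq:span} for $i=1$, and the case $i=2$ is the same.

\medskip\noindent\textbf{Step 2: a differential equation with solutions in $E$.} Let
\[
N=\{\omega\in\Omega_{E/\C}:\omega(\partial)=0\},\qquad \nabla\omega=d\omega(\partial,\cdot).
\]
The space $N$ has dimension $n$ over $E$. We have $\nabla N\subset N$ and $\nabla(g\omega)=(\partial g)\omega+g\nabla\omega$ for $\omega\in N$, $g\in E$.

For commuting derivations $\delta,\delta'$ of $K$,
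\begin{equation}\label{eq:cartan}
d\omega(\delta,\delta')=\delta\big(\omega(\delta')\big)-\delta'\big(\omega(\delta)\big).
\end{equation}
On $E$ we have $\partial_x=\theta_x\partial$ and $\partial_z=\theta_z\partial$, so $\omega(\partial_x)=\omega(\partial_z)=0$ for $\omega\in N$. Hence \eqref{eq:cartan} gives, for $\omega\in N$, $\delta\in D_1$ and $\delta'\in D_2$,
\begin{equation}\label{eq:transport}
\partial_z\big(\omega(\delta)\big)=\theta_z\,(\nabla\omega)(\delta),\qquad
\partial_x\big(\omega(\delta')\big)=\theta_x\,(\nabla\omega)(\delta').
\end{equation}

Choose a basis $\boldsymbol\omega=(\omega_1,\dots,\omega_n)^\top$ of $N$ and write $\nabla\boldsymbol\omega=R\boldsymbol\omega$, with $R$ a matrix over $E$. By \eqref{eq:span}, there are $\delta_1,\dots,\delta_n\in D_1$ such that the matrix $S=[\omega_a(\delta_b)]$ is invertible. Its entries lie in $K_1$. In the coordinates $(x,\theta)$, equation \eqref{eq:transport} reads $\partial S/\partial\theta=RS$.

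Expand $S$ as a Laurent series in $x$, using the embedding $\mathcal M\subset M_3((x))$. Every coefficient of every column solves $y'=Ry$ in $M_3^n$. These coefficients span $M_3^n$, since otherwise a nonzero row vector would annihilate $S$. Thus there is an invertible matrix $Y$ over $M_3$ with $Y'=RY$.

The matrix $Y^{-1}S$ is annihilated by $\partial_z$, so its entries lie in $M_1$. It follows that $Y$ has entries in $K_1\cap M_3=E$. Consequently, $Y^{-1}\boldsymbol\omega$ is a basis of $N$ that is annihilated by $\nabla$. Fix one of its elements, $\varpi\neq0$.

\medskip\noindent\textbf{Step 3: the form $\varpi$ splits and is closed.} By \eqref{eq:transport},
\[
\varpi(\delta)\in M_1\quad(\delta\in D_1),\qquad \varpi(\delta')\in M_2\quad(\delta'\in D_2).
\]
Since $\Omega_{K/\C}=(K\otimes\Omega_{M_1/\C})\oplus(K\otimes\Omega_{M_2/\C})$, this means that
\begin{equation}\label{eq:split}
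\varpi=\varpi_1+\varpi_2,\qquad\varpi_i\in\Omega_{M_i/\C}.
\end{equation}
Moreover, \eqref{eq:cartan} gives $d\varpi(\delta,\delta')=0$ for all $\delta\in D_1$ and $\delta'\in D_2$. Applying \eqref{eq:span} in each argument yields $d\varpi=0$.

\medskip\noindent\textbf{Step 4: the group law.} Realize $E$ as the function field of a smooth affine variety on which $\varpi$ is regular. Write $\varpi=\gamma^*\eta$ using the generalized Albanese map, so that $\gamma\in J(E)$.

Choose finitely generated fields $\C(W_i)\subset M_i$, with $W_i$ irreducible varieties, such that $\varpi_i$ is defined on $W_i$ and $E\subset\C(W_1\times W_2)$. Then $\gamma$ is a rational map on $W_1\times W_2$. On a dense open subset of $W_1^2\times W_2^2$, define
\[
e(s,s',t,t')=\gamma(s,t)-\gamma(s,t')-\gamma(s',t)+\gamma(s',t').
\]
Pullback of an invariant form is additive, so \eqref{eq:split} gives $e^*\eta=0$.

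The domain of $e$ is irreducible and its image contains $0$. The subgroup $J_0$ generated by this image is therefore closed and connected, and it is the image of a finite sum of copies of $\pm e$ (Borel, 1991, Proposition 2.2). Hence $\eta$ vanishes on $J_0$ and descends to $J/J_0$. Replacing $J$ by this quotient, we get $e=0$. Fixing general points $s',t'$ gives
\[
\gamma=\gamma_1+\gamma_2,\qquad\gamma\in J(M_3),\quad\gamma_1\in J(M_1),\quad\gamma_2\in J(M_2).
\]
Here $\gamma$ is non-constant, because $\varpi\ne0$.

Near a general real point, this is an identity $\gamma(\theta(x,z))=\gamma_1(x)+\gamma_2(z)$ between holomorphic maps. Take local logarithms in $J$ and apply a suitable real-linear functional on its Lie algebra. We obtain real-analytic functions with
\[
\varphi\big(\theta(x,z)\big)=u(x)+v(z),
\]
where $\varphi$ is non-constant. After moving the point, we may assume $\varphi'\neq0$, and then $u'v'\ne0$.

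Put $P=\varphi^{-1}$ and $Q=A\circ P$. In the coordinates $u,v$, both $P(u+v)$ and $Q(u+v)$ have finite rank. Differentiating in $v$ shows that all derivatives of $P$ and of $Q$ lie in a finite-dimensional space. Thus $P$ and $Q$ are exponential polynomials, which proves \eqref{eq:group}. \qed

\subsection{Proof of Consequence~\ref{con:examples}}

\textbf{1)} If \eqref{eq:exc} holds, then $Q'=(A'\circ P)P'$ on all of $\C$. By Picard's theorem, $P$ attains a pole of $A'$. If that pole has order $a$ and is attained with multiplicity $b$, the right-hand side has a pole of order $ab-(b-1)\ge1$. This is impossible, since $Q'$ is entire. In the two examples, $A'$ is a multiple of $e^\theta/(1-e^\theta)$, and the digamma function plus a constant, respectively.

\textbf{2)} The function $L=e^A$ is entire, of exponential type, and positive on $\R$. If it had no zeros, Hadamard's theorem would make $A$ affine, and $T$ would be constant. So $L$ has a pair of conjugate non-real zeros. They are poles of $A'=L'/L$, and part 1 applies.

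\textbf{3)} In the Poisson family, $(\theta,A)=(\log\lambda,\lambda)$. In the other three, $(\theta,A)=(-\lambda,-\log\lambda)$. Setting $\lambda=e^w$ gives \eqref{eq:exc}. If $\partial_k\partial_m\log\lambda\equiv0$, all slices have rank at most two.

Conversely, consider a slice of finite rank that depends on both variables. Since $A$ is not algebraic, \eqref{eq:group} gives $\log\lambda=G(u+v)$ on a rectangle, where $G$ and $e^G$ are both exponential polynomials. The function $e^G$ has exponential type and no zeros, so $G$ is affine. Thus $\partial_k\partial_m\log\lambda$ vanishes on the rectangle, and by analyticity on the whole slice. On the remaining slices it vanishes trivially.

\textbf{4)} Here $A$ is quadratic, and the square of a function of rank $r$ has rank at most $r^2$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

All families $F_\xi$ have the same parameter space, and
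\[
e^{A_\xi(\theta)}=e^{A(\theta)}+\sum_i\xi_iL_i(\theta),\qquad L_i(\theta)=\int g_i\,he^{\theta^\top T}.
\]
For distinct $\theta_1,\dots,\theta_m\in\Theta^\circ$, the matrix $[L_i(\theta_l)]$ has rank $m$. Otherwise, a nontrivial combination of members of $F$ would be orthogonal to every $g_i$.

Fix $r$ and $n>2r(q+1)$, and put $D=2nr(q+1)<n^2$. The $n\times n$ arrays with entries in $\R^{q}\times\R$ and rank at most $r$ are the values of a polynomial map
\[
w\mapsto\big(\theta_{ab}(w),\alpha_{ab}(w)\big)_{a,b\le n},\qquad w\in\R^D.
\]
Call $\xi$ \emph{bad} if, for some $w$, the points $\theta_{ab}(w)$ are distinct elements of $\Theta^\circ$ and
\begin{equation}\label{eq:bad}
e^{A_\xi(\theta_{ab}(w))}=e^{\alpha_{ab}(w)}\qquad\text{for all }a,b\le n.
\end{equation}

For a set $I$ of $n^2$ indices, let $O_I$ be the open set of those $w$ for which all $\theta_{ab}(w)$ lie in $\Theta^\circ$ and the square matrix $[L_i(\theta_{ab}(w))]_{i\in I}$ is invertible. The countably many sets $O_I$ cover all relevant $w$. Fix the coordinates $\xi_i$ with $i\notin I$. The linear equations \eqref{eq:bad} then determine $\xi_I\in\R^{n^2}$ as a smooth function of $w\in O_I$. Its image is a null set, since $D<n^2$. The set of $\xi$ that solve \eqref{eq:bad} for some $w\in O_I$ is $\sigma$-compact, so Fubini's theorem shows that it is null. Hence almost every $\xi$ is bad for no pair $r,n$.

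For such $\xi$, a soft pair cannot have slices that are injective on arbitrarily large grids. This proves the last assertion. Finally, suppose that a soft pair is jointly active, and take $\tilde\theta$ from Lemma~\ref{lem:analytic}. For $(a,b)\ne(a',b')$, the difference $\tilde\theta(x_a,z_b)-\tilde\theta(x_{a'},z_{b'})$ is a nonzero analytic function of the grid coordinates. So $\tilde\theta$ is injective on almost every $n\times n$ grid, for every $n$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}

One implication is Lemma~\ref{lem:equiv}. For the other, let $\HH$ be Markov equivalent to $\G$ and compatible with $\PP$. We use induction on $d$, the case $d=1$ being trivial. Number the nodes in a topological order of $\G$, and write $\log p=\sum_i\ell_i$ for the factorization along $\G$. Let $k$ be a node without children in $\HH$.

\medskip\noindent\textbf{Claim.} In $\G$, either $k$ has no children, or $k$ has a single neighbour $j$, and $pa_j=\{k\}$.

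\medskip
Suppose that $k$ has children in $\G$, and let $j$ be the last one. For any other neighbour $i$ of $k$, the path $i\to k\leftarrow j$ is a collider in $\HH$ but not in $\G$. It must therefore be shielded. Since $i<j$, we get $i\in pa_j$. It remains to show that $pa_j=\{k\}$.

Suppose otherwise, and let $m$ be the last element of $pa_j\setminus\{k\}$. The collider $k\to j\leftarrow m$ is absent from $\HH$, so $k$ and $m$ are adjacent. Let $\mathcal R$ be the vector space of functions that are almost everywhere finite sums of products $ac$, with $a$ free of $x_m$ and $c$ free of $x_k$.

Since $k$ has no children in $\HH$, the factorization along $\HH$ and \eqref{eq:ef} give $\log p\in\mathcal R$. We also have $\ell_i\in\mathcal R$ for every $i\ne j$:
\begin{itemize}
\item for $i\in\{k,m\}$, this follows from \eqref{eq:ef}, or is trivial if $i$ is a source;
\item if $i\notin\{k,m\}$ is not a child of $k$, then $\ell_i$ is free of $x_k$;
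\item if $i\notin\{j,m\}$ is a child of $k$, then $i\in pa_j$, so $i<m$ and $\ell_i$ is free of $x_m$.
\end{itemize}
Hence $\theta_j^\top T_j(x_j)-A_j(\theta_j)\in\mathcal R$. By Fubini's theorem, this remains true when $x_j$ is fixed at almost any value. By minimality, we can choose $q_j+1$ such values at which $T_j$ is affinely independent. Solving the resulting linear system shows that $A_j\circ\theta_j$ and all coordinates of $\theta_j$ belong to $\mathcal R$.

Thus, for some $r$, the determinants of order $r+1$ formed from their slices vanish almost everywhere. By continuity they vanish everywhere. The adjacent pair $k,m$ is then soft, contrary to the assumption. This proves the claim.

\medskip
In both cases of the claim, $\G$ and $\HH$ have the same colliders involving $k$. The graphs $\G-k$ and $\HH-k$ are Markov equivalent, and the law of $\mathbf X_{-k}$ is compatible with $\HH-k$. This law is also generated by a CPCM with graph $\G-k$ and unchanged mechanisms, except that $j$ becomes a source in the second case. The induction hypothesis now shows that $\G$ and $\HH$ are collider equivalent.

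Under faithfulness, every DAG along which $\PP$ factorizes and which has no more edges than $\G$ is Markov equivalent to $\G$ (see Raskutti and Uhler, 2018). This gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

For a DAG $\HH$ and an integer $r$, let $\mathcal A(\HH,r)$ be the set of parameters for which $p$ factorizes along $\HH$ and every $\log p(x_j\mid\mathbf x_{pa_j(\HH)})$ has rank at most $r$.

On a compact subset of $\Theta_j^\circ$, and on a small complex neighbourhood of it, the densities $f_j$ have a continuous integrable envelope. Hence every marginal density of $\PP$ is continuous. Its value at each point is continuous on $\mathcal A$ and analytic along segments. So $\mathcal A(\HH,r)$ is a common zero set of functions with these two properties. It is therefore either closed and nowhere dense, or all of $\mathcal A$.

Every parameter compatible with $\HH$ lies in some $\mathcal A(\HH,r)$, and there are countably many such sets. It thus suffices to prove the following: if $\mathcal A(\HH,r)=\mathcal A$ and $\HH$ has no more edges than $\G$, then $\HH$ is collider equivalent to $\G$. We use parameters in which only one or two edges of $\G$ have an effect. The nodes outside these edges are then independent of everything else. We may assume that the first coordinate $T_{j,1}$ of each $T_j$ takes infinitely many values, and we vary only the first coordinate of each $\theta_j$.

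\textbf{1) Skeleton.} Activate a single edge. Its endpoints are dependent given any set of other nodes, so they are adjacent in $\HH$. By the edge count, the skeletons agree.

\textbf{2) Unshielded colliders of $\G$.} Activate $u\to k\leftarrow v$, with $\theta_{k,1}=g(x_u)+g'(x_v)$ and $g,g'$ non-constant. By strict convexity, $A_k\circ\theta_k$ is not additive. Hence $X_u$ and $X_v$ are dependent given any set of other nodes that contains $k$. This path is therefore a collider in $\HH$.

\textbf{3) Colliders of $\HH$.} Suppose that $u\to k\leftarrow v$ in $\HH$, while this path is not a collider in $\G$. Say $k\to v$ in $\G$. Activate only the two edges of the path. In a topological order of $\HH$, the node $k$ comes after $u$ and $v$. The conditional law of the later of $X_u,X_v$ given all its predecessors is then its law given the other one. Thus $\log p(x_u,x_v)$ has rank at most $r+1$.

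Let $O\subset\mathcal X_k$ be such that $O$ and its complement have positive measure, and take $\theta_{v,1}=\theta^0+\epsilon1_O(x_k)$. This is a bounded almost-everywhere limit of admissible continuous functions, so the rank bound persists by dominated convergence. Now
\[
\log p(x_u,x_v)=g_1(x_u)+g_2(x_v)+\log\{1+\alpha(x_u)\beta(x_v)\},
\]
where $\alpha(x_u)$ is the conditional odds of $\{X_k\in O\}$ and $\beta\propto e^{\epsilon T_{v,1}}$. The function $\beta$ takes infinitely many values. We can arrange the same for $\alpha$:
\begin{itemize}
\item If $k\to u$ in $\G$, choose $\theta_u$ in the same way as $\theta_v$. Then $\alpha\propto e^{\epsilon T_{u,1}}$.
\item If $u\to k$ in $\G$, take $O=\{T_{k,1}>t\}$ for a suitable $t$, and let $\theta_{k,1}$ be injective in $x_u$. The odds of $O$ are strictly increasing in $\theta_{k,1}$.
\end{itemize}

For distinct positive $\alpha_1,\dots,\alpha_n$, a nontrivial combination of the functions $\beta\mapsto\log(1+\alpha_i\beta)$ has a nonzero rational derivative. By Rolle's theorem, it has finitely many positive zeros. Hence $\log(1+\alpha\beta)$ has infinite rank on any product of two infinite sets of positive numbers. This contradicts the rank bound.

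Every collider of $\HH$ is thus a collider of $\G$. Each triangle contains exactly one collider in each DAG, so the shielded colliders agree. The unshielded ones agree by part 2. \qed

\subsection{Proof of Consequence~\ref{con:common}}

Let $(\HH,F')$ be the competing model. Then $\HH$ is collider equivalent to $\G$, so $c$ has the same parents in both graphs. Its conditional laws belong to both families. Their log-density ratios span the coordinates of $T$ modulo constants. Hence $\operatorname{span}(1,T)\subset\operatorname{span}(1,T')$, with equality by the dimension bound. The two families share a member, so $F'=F$.

If $\HH\ne\G$, the tree of some source $i$ has a different root in $\HH$. Let $i\to j$ be the first edge towards that root. Then $pa_j(\G)=\{i\}$ and $pa_i(\HH)=\{j\}$. Comparing the two expressions for $\log p(x_i,x_j)$ gives, almost everywhere,
\[
\theta_j(x_i)^\top T(x_j)=\theta_i'(x_j)^\top T(x_i)+g_1(x_i)+g_2(x_j).
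\]
Fix $q+1$ values of $x_j$ at which $T$ is affinely independent, and subtract the first equation from the others. This shows that $\theta_j$ is an affine function of $T$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:cons}}

Each histogram cell has expected count of order $\sqrt n$. H\"older continuity, Bernstein's inequality and the Borel--Cantelli lemma give $\|\hat p-p\|_\infty=O(n^{-\kappa})$ almost surely, for some $\kappa>0$. Since $p$ is bounded away from zero, the logarithms of all marginals converge uniformly at this rate, which is $o(\epsilon_n)$. By faithfulness, Step 2 eventually keeps exactly the Markov equivalence class of $\G$.

The operator norm of $\hat K_{j,S}-K_{j,S}$ is also $o(\epsilon_n)$. By Weyl's inequality, the number of singular values of $\hat K_{j,S}$ above $\epsilon_n$ eventually equals the rank of $K_{j,S}$ if this rank is finite. Otherwise it tends to infinity. So Step 3 eventually selects a compatible DAG, which is collider equivalent to $\G$.

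For an operator of finite rank, the nonzero singular values are separated from zero. The projections onto the leading singular subspaces therefore converge. Finally, the averages in Step 4 converge uniformly to $\log h_j+\bar\theta_j^\top T_j$ plus a constant, where $\bar\theta_j$ is the average parameter. This is the logarithm of a base density of the same family. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

B.~C. Arnold and D.~J. Strauss (1991). Bivariate distributions with conditionals in prescribed exponential families. \emph{J. R. Stat. Soc. B} 53.

J. Ax (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93.

J. Bodik and V. Chavez-Demoulin (2025). Identifiability of causal graphs under non-additive conditionally parametric causal models. \emph{JMLR} 26. arXiv:2303.15376.

A. Borel (1991). \emph{Linear Algebraic Groups}, 2nd edition. Springer.

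C. Deng, I. Lee and B. Aragam (2026). Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667.

G. Elekes and L. R\'onyai (2000). A combinatorial problem on polynomials and rational functions. \emph{J. Combin. Theory A} 89.

G. Faltings and G. W\"ustholz (1984). Einbettungen kommutativer algebraischer Gruppen und einige ihrer Eigenschaften. \emph{J. Reine Angew. Math.} 354.

P. Gao, M. Cai and H. Hara (2026). Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098.

L.~A. Goodman (1985). The analysis of cross-classified data having ordered and/or unordered categories. \emph{Ann. Statist.} 13.

D. Heckerman (1998). A tutorial on learning with Bayesian networks. In \emph{Learning in Graphical Models}. Kluwer.

Y. Imayoshi (1983). Generalizations of de Franchis theorem. \emph{Duke Math. J.} 50.

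A. Immer, C. Schultheiss, J. Vogt, B. Sch\"olkopf, P. B\"uhlmann and A. Marx (2023). On the identifiability and estimation of causal location-scale noise models. \emph{ICML}.

D. Janzing, X. Sun and B. Sch\"olkopf (2009). Distinguishing cause and effect via second order exponential models. arXiv:0910.5561.

I. Khemakhem, D. Kingma, R. Monti and A. Hyv\"arinen (2020). Variational autoencoders and nonlinear ICA: a unifying framework. \emph{AISTATS}.

S. \L ojasiewicz (1965). \emph{Ensembles semi-analytiques}. IH\'ES lecture notes.

C. Meek (1995). Strong completeness and faithfulness in Bayesian networks. \emph{UAI}.

S. Mishra and U. Mitra (2026). On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942.

Y. Ni (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.

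G. Park and G. Raskutti (2018). Learning quadratic variance function (QVF) DAG models via overdispersion scoring. \emph{JMLR} 18.

J. Peters, J. Mooij, D. Janzing and B. Sch\"olkopf (2014). Causal discovery with continuous additive noise models. \emph{JMLR} 15.

G. Raskutti and C. Uhler (2018). Learning directed acyclic graph models based on sparsest permutations. \emph{Stat} 7.

H. Teicher (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34.

T. Verma and J. Pearl (1990). Equivalence and synthesis of causal models. \emph{UAI}.

S. Yakowitz and J. Spragins (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39.

K. Zhang and A. Hyv\"arinen (2009). On the identifiability of the post-nonlinear causal model. \emph{UAI}.

B. Zilber (2002). A theory of a generic function with derivations. In \emph{Logic and Algebra}, Contemp. Math. 302.
\endgroup

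\end{document}
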